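# A Structure-Preserving Reversible Normal Form for CCGs with an Optimal Number of Lexical Tags

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

Classical Categorial Grammars (CCGs) generate all $\epsilon$-free context-free languages, so they cannot all be learned from positive examples (Gold, 1967). A normal form can get around this obstacle if the examples are enriched accordingly. Sakakibara (1992) puts every context-free grammar into a *reversible* form, efficiently learnable from unlabelled parse trees, but his transformation changes the trees. Dudau-Sofronie, Tellier and Tommasi (2003) keep the trees. They turn every CCG into a strongly equivalent member of a class $\mathcal G_{Type}$, and write on each word a type that determines its category. Their conclusion contrasts the two results and acknowledges that such types are a strong requirement. Indeed, the number of types per word cannot be bounded, even over a fixed vocabulary.

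We determine how far this requirement can be weakened within the reversible languages. We keep the trees, write a tag on each word, and ask only that the tagged trees form a reversible language. Types are a special case of such tags. Our main result is that, over a vocabulary of $\sigma$ words, **$8\sigma+2$ tags suffice for every CCG, whatever its size, and $8\sigma+1$ tags do not**. The upper bound holds for every regular set of functor-argument structures. With eight times as many tags, the learner no longer needs to see the trees.

The closest results that we know with a grammar-independent set of tags are due to Crespi Reghizzi and San Pietro (2011, 2021). They show that two tags per symbol make any regular language of strings or trees strictly locally testable. We borrow their idea of spreading the code of a state over a large block. However, their window grows with the automaton, and the union of their classes over all windows is not learnable. Our target is a single learnable class.

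In another direction, Charikar, Kleinberg and Pabbaraju (2026) make any countable family of languages identifiable with $\sigma+1$ colours per position, and two colours are now known to suffice (*Non-Uniform Language Identification in the Limit*, 2026). Those colourings are not required to be generated by a grammar. Our lower bound concerns the reversible normal form, not every possible annotation.

The second section defines reversible taggings and relates them to $\mathcal G_{Type}$. The third section proves the two bounds. The fourth deals with learning from tagged sentences, and the fifth concludes.

## 1.2 Reversible Taggings of Classical Categorial Grammars

### 1.2.1 Structure Languages

Let $\Sigma$ be a vocabulary of $\sigma\ge1$ words. Categories are built from basic categories, including the axiom $S$, with the binary operators $/$ and $\backslash$. A CCG assigns finitely many categories to each word. Its reduction rules are

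- $FA: /(A,B).A\to B$;
- $BA: A.\backslash(A,B)\to B$.

A **structure** is a binary tree with words at its leaves and $FA$ or $BA$ at its internal nodes. The set of structures is $\Sigma^F$, and $FL(G)$ is the set of those that reduce to $S$ in the grammar $G$. The *functor* of a node is its left child for $FA$ and its right child for $BA$. A *functor path* is a downward path that always moves to the functor.

A **context** $C$ is a structure with one leaf replaced by a hole $\square$, and $C[t]$ is the result of filling the hole with $t$. The size $|t|$ of any tree is its number of word occurrences.

Throughout the paper, $s=8\sigma$. There are $T_k=2^{k-1}\mathrm{Cat}_{k-1}\sigma^k$ structures and $K_k=\binom{2k}{k}(2\sigma)^k$ contexts of size $k$, where $\mathrm{Cat}_j$ is the $j$-th Catalan number. We will use

$$T_k\le \frac{s^k}{8},\qquad \lim_k T_k^{1/k}=s,\qquad \sum_{k\ge1}\frac{T_k}{s^k}=\frac14,\qquad \sum_{k<m}K_k\le\frac58\,s^{m-1}\quad(m\ge2).\tag{1.1}$$

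The third relation follows from $\sum_j \mathrm{Cat}_j4^{-j}=2$. The fourth follows by induction from $K_0=1$, $K_k\le s^k/2$ for $k\ge1$, and $s\ge8$.

An **automaton** has finitely many states, some of them final. It has leaf rules $a\to q$ and binary rules $f(q_1,q_2)\to q$, with $f\in\{FA,BA\}$. A structure is accepted if it reaches a final state by these rules, and the accepted set is called *regular*. Automata may be nondeterministic, so we can always assume a single final state. The next characterization is classical (see Buszkowski, 1988).

**Proposition 1.** *A set of structures is $FL(G)$ for some CCG $G$ if and only if it is regular and its functor paths have bounded length.*

*Proof.* Given $G$, take its subcategories as states. Functor paths are bounded because each application removes an operator from the functor's category.

Conversely, take the states as basic categories, the final one being $S$. In every accepting run, consider each maximal functor path. Let $p$ be the state at its top, $a$ the word at its bottom, and $p_1,\dots,p_k$ the states of its arguments, from bottom to top. Assign to $a$ the category that takes $p_1,\dots,p_k$ on the appropriate sides and returns $p$. This gives finitely many assignments, and every accepted structure reduces to $S$. By induction on size, a structure that reduces to a basic category $p$ reaches the state $p$. □

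### 1.2.2 Reversible Languages

The following definition transposes to structures the notion studied by Angluin (1982), Sakakibara (1992), and Besombes and Marion (2001).

**Definition 1.** *An automaton is* reversible *if:*

1. *it has a single final state;*
2. *it has at most one leaf rule for each word;*
3. *two binary rules with the same label that agree in two of their three states, position by position, are equal.*

*A set of structures is* reversible *if it is accepted by such an automaton.*

In a reversible automaton, a structure reaches at most one state. If $C[t]$ and $C[t']$ are both accepted, then descending from the root to the hole shows that $t$ and $t'$ reach the same state. Hence every reversible language $L$ satisfies

$$C[t]\in L,\quad C[t']\in L,\quad C'[t]\in L\quad\Longrightarrow\quad C'[t']\in L.\tag{1.2}$$

*Example 1.* Suppose that $t$ and $C[t]$ belong to a reversible language, with $C\ne\square$. Any two members share the context $\square$, so (1.2) successively yields $C[C[t]]$, $C[C[C[t]]]$, and so on. Thus, *in a finite reversible language, no member is a proper substructure of another*. In particular, the structure language $\{a,FA(a,a)\}$ is not reversible.

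### 1.2.3 Tags and Types

**Definition 2.** *A* $c$-tagging *of $L\subseteq\Sigma^F$ is a set of structures over $\Sigma\times\{1,\dots,c\}$ whose image, when the second components are erased, is exactly $L$.*

The *type* of a category is obtained by forgetting the difference between $/$ and $\backslash$. A grammar is in $\mathcal G_{Type}$ if distinct categories of the same word have distinct types.

**Proposition 2.** *For $G\in\mathcal G_{Type}$, writing the types on the leaves of its parses gives a reversible tagging of $FL(G)$. However, for every $\Sigma$ and $c$, some CCG has no weakly equivalent grammar in $\mathcal G_{Type}$ with at most $c$ types per word.*

*Proof.* Each typed word has one category. In a rule $FA(/(A,B),A)\to B$ or $BA(A,\backslash(A,B))\to B$, any two categories determine the third. So the automaton of subcategories is reversible.

A grammar of $\mathcal G_{Type}$ with at most $c$ types per word has at most $c$ categories per word. The string languages of such grammars form a learnable class (Kanazawa, 1998). By Gold (1967), this class cannot contain both $a^+$ and all its finite subsets. □

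## 1.3 The Number of Tags

### 1.3.1 The Main Result

**Theorem 1.** *Let $\Sigma$ be a vocabulary of $\sigma\ge1$ words.*

*(a) Every regular set $L\subseteq\Sigma^F$ has a reversible $(8\sigma+2)$-tagging. For fixed $\Sigma$, a reversible automaton for it can be computed in polynomial time from an automaton for $L$. If $L$ is the structure language of a CCG, so is the tagging.*

*(b) There is a CCG over $\Sigma$ whose structure language is finite and has no reversible $(8\sigma+1)$-tagging.*

A small example shows where the constant comes from.

*Example 2.* Let $L$ be any set of structures of the form $FA(a,b)$. Using words as tags, replace $FA(a,b)$ by $FA(\langle a,b\rangle,\langle b,a\rangle)$. Each half of a tagged structure determines the other half, and the result is reversible. In a larger structure, one half must also describe the shape and the labels of the other. By (1.1), this amounts to about $8\sigma$ possibilities per word.

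To prove (a), we cut structures into pieces of bounded size and tag each piece so that any part holding most of its words identifies it. Two difficulties arise. A large piece must not contain the identifying part of a smaller one. Also, the pieces where two large subtrees meet may have no words at all, so their description must be carried down to the leaves.

### 1.3.2 Cutting Structures into Pieces

Fix an automaton $\mathcal A$ for $L$, with state set $Q$ and a single final state $\top$. A **piece** is a structure in which some leaves may be holes. Its root and its holes, called its **ports**, are labelled by states of $Q$. We require that $\mathcal A$ have a run on the piece with these states at the ports.

Given integers $2\le U\le W$, to be chosen below, we use all pieces of the following four kinds.

| Kind | Form | Size $n$ |
|---|---|---|
| short piece | no hole, root label $\top$ | $2\le n<W$ |
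| end piece | no hole | $W\le n<U+2W$ |
| link | one hole | $U\le n<U+W$ |
| joint | $C[f(\square,\square)]$, with $C$ a context | $n<U$ |

The parent of the two holes of a joint is its *fork*.

**Lemma 1.** *Every member of $L$ of size at least 2 is a short piece, or is assembled from end pieces, links and joints with matching port labels and root label $\top$.*

*Proof.* Call a structure *big* if its size is at least $W$. We cut big structures by induction on size, and read the labels from an accepting run.

Walk down from the root. While the current node has exactly one big child, move to that child, but stop as soon as the context left behind has size at least $U$. Each move adds fewer than $W$ words to this context. There are three outcomes.

1. The context has reached size $U$. It is a link, and we cut the big structure below it.
2. The context is smaller and the current node has two big children. We have a joint, and we cut both children.
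3. The context is smaller and the current node has no big child. The whole structure has size less than $U+2W$ and is an end piece. □

Let $J$ consist of the joints and one extra symbol $*$. The elements of $R=J\times J\times\{0,1\}$ are called **registers**. The set $R$ depends on $U$ but not on $W$. Put

$$b=s+\tfrac14,\qquad p_m=64\,|Q|^2(m+3)^3(s/b)^m,\qquad \varepsilon_m=p_m\left(\mathbf 1_{m\ge U/2}+|R|\,\mathbf 1_{m\ge W/2}\right).$$

The series $\sum p_m$ converges. We can therefore choose first $U$, and then $W$, so that

$$\sum_m\varepsilon_m\le\frac1{8b}\le\frac1{66}.\tag{1.3}$$

We form a list of **entries**. It contains each short piece once, each link once, and one copy of each end piece for every register. Different copies will receive different tags. Joints are not entries.

### 1.3.3 Tagging the Pieces

The *lower part* at a node $v$ of a piece is the subtree rooted at $v$, with the labels of its holes. The *upper part* at $v$ is the piece with this subtree replaced by a mark $\circ$, keeping the labels of the root and of the remaining holes. The mark is not counted as a hole. The upper part at the root and the lower part at a hole are called *trivial*, and are identified with their port label.

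**Definition 3.** *The* pivot *of an entry is the lowest node whose subtree contains more than half of its words. The pivot of a joint is its fork.*

*The* minor part *at a node is its upper part if the node lies on the path from the root to the pivot, both included. It is the lower part otherwise.*

*Write an entry as $A[f(B_1,B_2)]$, where $A$ is the upper part at the pivot. Its three* major parts *are*
$$f(B_1,B_2),\qquad A[f(\circ,B_2)],\qquad A[f(B_1,\circ)].$$
*Joints have no major parts.*

An entry has size $n\ge2$, so its pivot is an internal node. The choice of the pivot gives

$$|\text{lower minor}|\le n/2<|\text{lower major}|,\qquad |\text{upper minor}|<n/2\le|\text{upper major}|.\tag{1.4}$$

We choose the tags greedily, as in the Gilbert–Varshamov construction of codes.

**Algorithm 1** Tag.

> **Input:** the entries by non-decreasing size, followed by the joints.
>
> $F=\emptyset$
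> **for** each item $\Pi$, in this order, **do**
> &emsp;tag the words of $\Pi$ in $\{1,\dots,s+1\}$ so that none of its minor or major parts is in $F$;
> &emsp;add the tagged major parts of $\Pi$ to $F$
> **end for**
>
> **Output:** the tagged entries and joints.

**Lemma 2.** *Algorithm 1 never fails. In its output, a major part of an entry is neither a major part of another entry nor a minor part of any entry or joint.*

*Proof.* By (1.4), a major part of an entry cannot be a minor part of the same entry or of an earlier one. The algorithm excludes all the other coincidences. It remains to show that a suitable tagging always exists.

*Forbidden taggings.* For an untagged part $P$ of size $m$, let $\varphi(P)$ be the number of entries that have $P$ as a major part. At any time, at most $\varphi(P)$ taggings of $P$ are in $F$. Put $\delta(P)=\varphi(P)/b^m$. Note that $\varphi(P)=0$ if $P$ is trivial or is a lower part of size 1.

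Suppose that $P$ is a major part of a link or of an end piece. Then $m\ge U/2$ or $m\ge W/2$, respectively. The rest of the piece has at most $m$ words and at most two other leaves, a mark and a hole. Choosing its number of leaves, its tree, its special leaves and its words gives at most $(m+3)^3\,8^{m+2}\sigma^m$ possibilities. Taking port labels and copies into account, these entries contribute at most $\varepsilon_m$ to $\delta(P)$.

Now suppose that $P$ is a major part of a short piece. Then $P$ has no hole. If $P$ is a lower part, the rest is a context of size less than $m$. If $P$ is an upper part, the rest is a structure of size at most $m$. With $u_m=s^{-m}\sum_{k\le m}T_k$, we obtain from (1.1)

$$\delta(P)\le\begin{cases}5/(8b)+\varepsilon_m&\text{if $P$ is a lower part without hole,}\\ u_m+\varepsilon_m&\text{if $P$ is an upper part without hole,}\\ \varepsilon_m&\text{if $P$ has a hole.}\end{cases}\tag{1.5}$$

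Since $s\ge8$, (1.1) also gives $u_m\le1/7$ and $\sum_m u_m\le2/7$.

*Minor parts.* Consider the current item $\Pi$. A minor part $P$ of $\Pi$ is trivial, or a single word, or is built from two minor parts $P_1,P_2$ and one node. Indeed, $f(B_1,B_2)$ is built from $B_1$ and $B_2$, while $A[f(\circ,B)]$ and $A[f(B,\circ)]$ are built from $A$ and $B$.

Call a tagging of $P$ *good* if neither it nor any part from which it is recursively built is in $F$. Let $\nu(P)$ be the number of good taggings divided by $b^{|P|}$. Then $\nu=1$ for a trivial part, $\nu=g:=(s+1)/b=1+3/(4b)$ for a word, and

$$\nu(P)\ge\nu(P_1)\nu(P_2)-\delta(P).\tag{1.6}$$

If $P$ has no port, then $\delta(P)\le 3/(4b)\le g^2-g$ by (1.3) and (1.5). By induction, $\nu(P)\ge g\ge1$ for all such parts.

The nontrivial minor parts of $\Pi$ that have a port form three families: upper parts without hole, upper parts with a hole, and lower parts with a hole. The last two occur only in links. Within each family the sizes are distinct. The sum of $\delta$ over all three families is therefore at most
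$$\tfrac27+\tfrac3{66}<\tfrac13.$$

Let $\Delta(P)$ be the portion of this sum contributed by $P$ and by the parts from which it is recursively built. Induction with (1.6) and $(1-x)(1-y)\ge1-x-y$ gives $\nu(P)\ge1-\Delta(P)$.

If $\Pi$ is a joint, all its words lie in the minor part at its fork. This part has a good tagging, and we are done.

*Major parts.* If $\Pi=A[f(B_1,B_2)]$ is an entry, choose good taggings of $A$, $B_1$ and $B_2$ independently and uniformly. For any two of these parts, the product of their values of $\nu$ is at least $2/3$. So a major part $M$ falls in $F$ with probability at most $\frac32\delta(M)$.

By (1.3) and (1.5), $\delta(M)\le1/11$ for the lower major part, and $\delta(M)\le1/7+1/66<1/6$ for each upper one. The probability of failure is thus less than $\frac32\left(\frac1{11}+\frac13\right)<1$. □

### 1.3.4 The Reversible Automaton

We now build an automaton $\mathcal A'$ over tagged words. Its states are pairs made of a tagged minor part and an element of $R\cup\{\bot\}$. Its final state is $(\top,r_0)$, where $r_0=(*,*,0)$.

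Each piece is *used with* certain registers. A short piece is used with $r_0$, a copy of an end piece with its own register, and a link or a joint with every register. The *trunk* of a link is the path from its root to its hole. The trunk of any other piece is the path from its root to its pivot.

For each tagged entry or joint, and each register $r$ with which it is used, we give a state to every node. The first component is the minor part at that node. The second is $r$ on the trunk and $\bot$ elsewhere, with one exception. When a joint $\kappa$ is used with $(x,y,\beta)$, its left and right holes receive

$$(\kappa,x,1-\beta)\qquad\text{and}\qquad(\kappa,y,1-\beta).\tag{1.7}$$

Each child thus receives the name of the joint and half of the information held by its parent. This is why registers do not grow with depth.

The rules of $\mathcal A'$ are all the leaf rules and binary rules displayed by these assignments. For each one-word structure $a\in L$, we add the rule $\langle a,s+2\rangle\to(\top,r_0)$.

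**Lemma 3.** *$\mathcal A'$ accepts an $(s+2)$-tagging of $L$.*

*Proof.* The added rules cover the one-word members of $L$. Cut any other member by Lemma 1. Propagate registers downward from $r_0$, and choose for each end piece the copy that corresponds to the register it receives. This gives a tagging and an accepting run.

Conversely, say that a hole labelled $q$ is *correctly filled* by a structure that reaches $q$ in $\mathcal A$. Suppose that a tagged structure reaches a state with first component $P$. Erase all tags and call the structure $t$. We claim that:

- if $P$ is a lower part, then $t$ is $P$ with its holes correctly filled;
- if $P$ is an upper part with root label $q$, then $P[t]$ reaches $q$ whenever the holes of $P$ are correctly filled.

For a trivial part $q$, both statements say that $t$ reaches $q$.

The claim holds for leaf rules. A rule at a pivot preserves it because the piece has a run of $\mathcal A$. Every other binary rule has one of the forms

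$$f(B_1,B_2)\to f(B_1,B_2),\qquad f\big(A[f(\circ,B)],\,B\big)\to A,\qquad f\big(B,\,A[f(B,\circ)]\big)\to A\tag{1.8}$$

on first components, and each of these preserves the claim by substitution. Taking $P=\top$ gives $t\in L$. □

**Lemma 4.** *$\mathcal A'$ is reversible.*

*Proof.* There is one final state. A word with tag at most $s+1$ can only reach the state made of itself and $\bot$, and a word with tag $s+2$ can only reach the final state. Now take two binary rules with the same label that agree in two positions.

*Fork rules.* In a rule that does not come from a fork, the second components (left, right; result) follow one of the patterns

$$(\bot,\bot;\bot),\qquad(r,\bot;r),\qquad(\bot,r;r),\qquad(\bot,\bot;r).\tag{1.9}$$

The last pattern occurs only at the pivot of a short piece or of an end piece. In a fork rule, all three second components are registers, and those of the children differ from that of the result in their last bit. So a fork rule cannot agree in two positions with a rule that follows (1.9).

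If both rules are fork rules, they agree on a child, which names the joint by (1.7). Any two positions determine $x$, $y$ and $\beta$. So the rules are equal.

*Other rules: first components.* Call the first form in (1.8) a *lower rule*, and the other two *upper rules*. The remaining rules are the *pivot rules* $f(B_1,B_2)\to A$ of entries. There are four cases.

1. One rule is an upper rule, say $f(A[f(\circ,B)],B)\to A$. If the rules agree on the left child, then the other is also an upper rule, and this child determines it. Otherwise they agree on $B$ and $A$. The other rule is not a lower rule, since its result is $A$. It is not a pivot rule, since $A[f(\circ,B)]$ would then be both major and minor, contrary to Lemma 2. So it is an upper rule with right child $B$ and result $A$, and its left child is $A[f(\circ,B)]$.
2. Both are lower rules. Any two positions determine the third.
3. One is a lower rule and one is a pivot rule. Their results differ, so their children agree. Then $f(B_1,B_2)$ is both minor and major, contrary to Lemma 2.
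4. Both are pivot rules. They share a major part, so they come from the same entry by Lemma 2.

The first components therefore agree in all three positions.

*Other rules: second components.* If one rule comes from the pivot of a short piece or of an end piece, then both come from the same entry, which is used with only one register. Otherwise both follow one of the first three patterns in (1.9). Among these patterns, any two positions determine the third. □

*Proof of Theorem 1(a).* Lemmas 3 and 4 give the tagging. It has the same functor paths as $L$, so the assertion about CCGs follows from Proposition 1.

Fix $\sigma$. Since $p_m$ decreases exponentially, we may take $U=O(\log(|Q|+1))$. Then $|R|$ is polynomial in $|Q|$, so we may also take $W=O(\log(|Q|+1))$. There are polynomially many pieces, each with polynomially many taggings. Algorithm 1 can therefore use exhaustive search. □

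### 1.3.5 The Lower Bound

Fix a word $a$ and an integer $w\ge2$. Let $X$ be the set of structures of size $w$, and put $x=|X|=T_w$. The **comb** of a string $t_1\cdots t_k\in X^k$ is
$$FA(t_k,FA(t_{k-1},\dots FA(t_1,a)\dots)).$$
We call the $t_i$ its *teeth*.

*Proof of Theorem 1(b).* For $Z\subseteq X^{2h}$, let $L_Z$ consist of all structures of size at most 2 and of the combs of the strings in $Z$. This finite set is the structure language of a CCG by Proposition 1. We show that, for suitable $w$ and $h$, some $L_Z$ has no reversible $(s+1)$-tagging.

Let $L'$ be such a tagging. By Example 1, no member of $L'$ occurs inside another. Every word belongs to $L'$ with some tag, and we may rename the tags of each word so that this tag is $s+1$. All larger members then use only the tags $1,\dots,s$. Some tagging $d$ of $FA(a,a)$ also belongs to $L'$, so $d$ occurs in no tooth.

Let $Y_n$ count the structures of size $n$ over the $s\sigma$ remaining tagged words that do not contain $d$. Whatever $d$ is, their generating function satisfies $Y=s\sigma z+2Y^2-z^2$. Hence
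$$Y(z)=\frac{1-\sqrt{1-s^2z+8z^2}}{4}.$$
Both roots of the radicand are real and strictly greater than $s^{-2}$. So $\limsup Y_n^{1/n}<s^2$, and by (1.1) we can fix $w$ such that
$$y:=Y_w<x^2.$$

View a tagged comb as a string made of the tag of the bottom word followed by $2h$ tagged teeth. Let $M$ be the set of strings of the combs in $L'$. For a prefix with $j$ teeth, consider its set of completions in $M$.

There are at most $sy^j$ such sets. By (1.2), two of them that intersect are equal, so at most $y^{2h-j}$ are nonempty. Each level $j$ therefore has at most $n=sy^h$ nonempty completion sets.

These sets are the states of a layered deterministic automaton for $M$. Its last layer has at most one state, which is accepting. The automaton is specified by $s$ initial transitions and at most $2hny$ other transitions, each undefined or leading to one of at most $n$ states. The number of possible pairs $(d,M)$ is thus at most
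$$s^2(n+1)^{s+2hny}=2^{O(h^2y^h)},$$
where $\sigma$ and $w$ are fixed.

But $M$ determines $Z$, and there are $2^{x^{2h}}$ choices of $Z$. Since $y<x^2$, some choice is missed when $h$ is large. □

*Remark.* In Sakakibara's setting, terminal symbols need not be substitutable. If we only ask for a regular tagging that satisfies (1.2) when $|t|,|t'|\ge2$, the exact number is $8\sigma+1$. In the upper bound, omit the added leaf rules and adjoin the one-word structures with any tag. In the lower bound, start directly with $s$ tags.

The languages $L_Z$ are finite. Even if finitely many structures may be dropped, the number of tags must still grow with the vocabulary.

**Proposition 3.** *If $c^2<8\sigma$, there is a CCG $G$ over $\Sigma$ such that no cofinite subset of $FL(G)$ has a reversible $c$-tagging.*

*Proof.* Choose $w$ with $x>c^{2w}$. Let $k$ be large, put $\ell=\lceil k\log_2x\rceil+k$, and take a uniformly random subset $Z$ of $X^k$. Consider the products $D\times E$ with $D\subseteq X^j$, $E\subseteq X^{k-j}$ and $|D|=|E|=\ell$. The expected number contained in $Z$ is at most $(k+1)x^{k\ell}2^{-\ell^2}$, which tends to 0. So we can fix $Z$ with $|Z|\ge x^k/4$ that contains no such product.

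By Proposition 1, the combs of $Z^+$ form a language $FL(G)$. Suppose that $L'$ is a reversible $c$-tagging of a cofinite subset. For large $n$, fix a tagging in $L'$ of each comb of $Z^n$. Such a comb consists of $n$ blocks of $k$ teeth.

Cut it as $C[t]$ after the $j$-th tooth of a block, where $0\le j\le k$. Define two sets of untagged strings:

- $D_j$ collects the $j$ highest teeth of the combs $t'$ that have at least $j$ teeth and satisfy $C[t']\in L'$;
- $E_j$ collects the $k-j$ lowest teeth of the comb contexts $C'$ that have at least $k-j$ teeth and satisfy $C'[t]\in L'$.

Each such $t'$ has $j$ teeth modulo $k$, so (1.2) gives $D_j\times E_j\subseteq Z$. One of the two sets thus has fewer than $\ell$ elements. Moreover $|D_0|=|E_k|=1$. Take the least $j$ with $|E_j|<\ell$. Then also $|D_{\max(j-1,0)}|<\ell$.

Now $E_j$ depends only on $j$ and the tagged structure below the cut, and $D_j$ only on $j$ and the tagged context above it. Suppose that all tags and the value of $j$ are known. The block can then be recovered in two ways:

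- from the lower blocks, its $j$ lowest teeth, and an index less than $\ell$;
- from the higher blocks, at most $k-j+1$ of its highest teeth, and an index less than $\ell$.

So the comb can be decoded upward or downward, and one of the two directions requires at most $n(k+1)/2$ teeth to be supplied. Consequently
$$|Z|^n\le2\,c^{1+wkn}\,\big((k+1)\ell\big)^n\,x^{n(k+1)/2}.$$
Letting $n$ grow gives $x^k/4\le c^{wk}(k+1)\ell\,x^{(k+1)/2}$. This is false for large $k$, since $x>c^{2w}$. □

## 1.4 Learnability from Tagged Sentences

One purpose of typed examples is to spare the learner the parse trees. A bounded set of tags can do the same. A *tagged sentence* is the string of leaves of a tagged structure.

**Corollary 1.** *For each vocabulary of $\sigma$ words there is an algorithm with the following property. Every nonempty $FL(G)$ has a reversible $(64\sigma+16)$-tagging such that, on any enumeration of its tagged sentences, the algorithm converges to an automaton for $FL(G)$. Each guess is computed in time polynomial in the data received.*

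*Proof.* We add a variant of the tree code of Kitaev and Klein (2020). Consider the automaton whose letters and states are the eight triples in $\{l,r\}\times\{FA,BA\}\times\{l,r\}$. Each letter reaches itself, the final state is $(l,FA,l)$, and the binary rules are
$$f\big((l,f,d),\,(r,f',d')\big)\to(d,f',d').$$
This automaton is reversible. The state and label of a node determine the states of its children, so every structure has exactly one accepted decoration of its leaves. Its product with $\mathcal A'$ is therefore a reversible automaton for an $8(s+2)$-tagging of $FL(G)$.

Below the root, the first component of a triple says whether its node is a left or a right child. Two adjacent leaves marked $l$ and $r$ are siblings, and the rule above gives their parent. Repeating this contraction recovers the structure from the tagged sentence.

We then apply the state-merging method of Angluin (1982) and Sakakibara (1992). Take the substructures of the examples as states, and merge the examples into one final state. While two rules violate condition 3 of Definition 1, merge their third states. This takes polynomial time. Only structures with the same state in the target automaton are merged, so the resulting language is included in the target.

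For each useful target state $q$, fix a structure $t_q$ that reaches it and a context $C_q$ that leads from it to acceptance, taking $\square$ for the final state. Eventually the data contain the following finitely many structures:

- $C_q[t_q]$ for each useful state $q$;
- $C_q[a]$ for each useful rule $a\to q$;
- $C_q[f(t_p,t_{p'})]$ for each useful rule $f(p,p')\to q$.

The merged automaton is reversible, so it then gives these $a$ and $f(t_p,t_{p'})$ the same state as $t_q$. By induction it accepts the whole target. We recompute it only when a new example is rejected, and output it with the tags erased. □

## 1.5 Conclusion

Reversibility and the preservation of structures can be obtained together, with a set of lexical tags that depends only on the vocabulary. The least number of tags that works for all CCGs over $\sigma$ words is $8\sigma+2$, whereas the normal form $\mathcal G_{Type}$ needs unboundedly many types per word.

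Our tags are computed from the grammar, as are the new basic categories introduced by Dudau-Sofronie, Tellier and Tommasi. We do not claim that they have a semantic interpretation. When finitely many structures may be dropped, we have only shown that the optimal number lies between $\sqrt{8\sigma}$ and $8\sigma+1$, and we leave its exact value open.
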